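# Sharp Lower Bounds on the Bethe Free Energy for Gaussian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the fractional Bethe free energy of a Gaussian model can fall below the exact free energy $-\log Z$. For scalar pairwise networks, Cseke and Heskes (2008) determined when it is bounded from below. We strengthen their theorem in two ways. First, whenever the Bethe free energy of such a network is bounded, it is at least $-\log Z-\nu\log 2$, where $\nu$ is the largest number of node-disjoint frustrated cycles. This constant is optimal for every graph and every choice of signs of the interactions. Second, we treat factor graphs with vector variables and factors of any size. For fractional parameters at most 1 we characterize boundedness, including the critical case, and find the optimal constant for each factor size and each value of the parameter. In particular, the Bethe free energy of a $d$-dimensional Gaussian model is either unbounded or at least $-\log Z-d/2$. An example shows that no such uniform bound exists once a fractional parameter exceeds 1.

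## 1 Introduction

Variational methods approximate the marginals and the normalizing constant $Z$ of a probabilistic model by minimizing a free energy. The mean field free energy is never smaller than $-\log Z$. The Bethe free energy, whose stationary points are the fixed points of message passing (Yedidia et al., 2000), has no such guarantee. In Gaussian models it may even be unbounded from below (Welling and Teh, 2001). It is therefore natural to ask when the resulting estimate $Z_B$ is finite, and by how much it can then exceed $Z$.

Cseke and Heskes (2008, 2011) answered the first question for scalar pairwise networks and for all the fractional free energies of Wiegerinck and Heskes (2003). Let the network be connected, with $N$ nodes and normalized information matrix $I+R$, and put $\lambda=\lambda_{max}(|R|)$. The free energy is bounded if $\lambda<1$, which is the pairwise normalizability condition of Malioutov et al. (2006), and unbounded if $\lambda>1$. If $\lambda=1$, it is bounded exactly when the reciprocals of the fractional parameters sum to at least $N$. The minimum of their lower bound tends to $-\infty$ as $\lambda\uparrow1$. Recently, Watanabe (2026) gave a detailed account of the stationary points of the Bethe free energy, including uniqueness for $\lambda<1$ and an extension to vector variables under a cone condition.

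Less is known about the second question. Expanding the determinant over closed walks, Johnson et al. (2009) proved
$$|\log (Z_B/Z)|\le \frac{N\lambda^g}{2g(1-\lambda)}$$
for graphs of girth $g$, together with a variant in which $\lambda$ is replaced by the spectral radius of a non-backtracking matrix. These bounds are strong for weak interactions, but they are not uniform in $\lambda<1$. The same expansion gives $Z_B\le Z$ for attractive models, an inequality that Ruozzi (2017) studied for more general continuous models. Sharp uniform comparisons are known for the Bethe approximation of the permanent (Anari and Rezaei, 2025; Dong and Jain, 2026). We know of none for Gaussian models with frustration.

In this paper we prove such comparisons. For scalar pairwise networks, either $Z_B=\infty$ or $Z_B\le2^\nu Z$, where $\nu\le N/g$ is the largest number of node-disjoint frustrated cycles. For a $d$-dimensional model with vector variables and factors on at most $k$ nodes, either $Z_B=\infty$ or $Z_B\le (k/(k-1))^{(k-1)d/2}Z$. Both constants are optimal. We also obtain the optimal form of the second bound for every fractional parameter between the mean field and the Bethe value.

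## 2 Background

Let $p(x)=Z^{-1}\exp\{h^Tx-\frac12x^TJx\}$ with $J\succ0$. Here $x=(x_1,\dots,x_N)$, $x_i\in\mathbb R^{d_i}$ and $d=\sum_id_i$. A factor graph is a finite family of node sets $a$ with $2\le|a|\le k$, in which repeated sets are allowed. We write
$$J=D+\sum_aR_a ,$$
where $D$ is the block diagonal part of $J$, with blocks $D_i$, and $R_a$ is a symmetric matrix on $x_a$ with zero diagonal blocks. Matrices on subsets of the nodes are padded with zeros when they are added. We call the model a *scalar network* if all $d_i=1$ and the factors are the edges of a simple graph $G$. This is the setting of Cseke and Heskes (2008).

As in that paper, the approximate marginals are Gaussian, $q_i=N(m_i,\Sigma_i)$ and $q_a=N(m_a,\Sigma_a)$, with means taken from one vector $m$. A family $\Sigma=(\Sigma_i,\Sigma_a)$ of symmetric matrices is *consistent* if the diagonal blocks of each $\Sigma_a$ are the $\Sigma_i$ with $i\in a$. Let $\mathcal L$ and $\bar{\mathcal L}$ be the sets of consistent families of positive definite and of positive semidefinite matrices, respectively. For parameters $\alpha_a>0$, the fractional Bethe free energy is
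$$F_{\boldsymbol\alpha}=\tfrac12m^TJm-h^Tm+\tfrac12\mathcal E(\Sigma)+\sum_a\frac1{\alpha_a}\mathrm{KL}\Big[q_a\,\Big\|\prod_{i\in a}q_i\Big]+\sum_i\int q_i\log q_i ,$$
where
$$\mathcal E(\Sigma)=\sum_i\operatorname{tr}(D_i\Sigma_i)+\sum_a\operatorname{tr}(R_a\Sigma_a).$$

Let $C_a$ be the matrix obtained from $\Sigma_a$ by multiplying on both sides by $\operatorname{diag}(\Sigma_i^{-1/2})_{i\in a}$. Evaluating the integrals and keeping all constants, we get
$$F_{\boldsymbol\alpha}+\log Z=\tfrac12(m-J^{-1}h)^TJ(m-J^{-1}h)+\tfrac12\big[\Phi_{\boldsymbol\alpha}(\Sigma)-\log\det J\big],$$
$$\Phi_{\boldsymbol\alpha}(\Sigma)=\mathcal E(\Sigma)-\sum_a\frac1{\alpha_a}\log\det C_a-\sum_i\log\det\Sigma_i-d. \tag{1}$$
Hence the estimate $Z_{\boldsymbol\alpha}=\exp(-\inf F_{\boldsymbol\alpha})$ satisfies
$$2\log (Z_{\boldsymbol\alpha}/Z)=\log\det J-\inf_{\mathcal L}\Phi_{\boldsymbol\alpha}. \tag{2}$$
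When all $\alpha_a=1$ we write $\Phi_B$ and $Z_B$.

We use two standard facts about positive definite matrices. Fischer's inequality says that the determinant is at most the product of the determinants of the diagonal blocks. It gives $\det C_a\le1$, so $\Phi_{\boldsymbol\alpha}$ is non-increasing in each $\alpha_a$. The second fact is that, for positive definite $n\times n$ matrices,
$$\operatorname{tr}(AV)-\log\det V-n\ge\log\det A. \tag{3}$$

The parameter that governs boundedness is
$$\lambda=\max\Big\{-\sum_a\operatorname{tr}(R_a\Sigma_a)\;:\;\Sigma\in\bar{\mathcal L},\ \sum_i\operatorname{tr}(D_i\Sigma_i)=1\Big\}. \tag{4}$$
This is a semidefinite program with a compact feasible set. In a scalar network, with $R=J-D$, the best covariance on the edge $ij$ is $-\operatorname{sign}(R_{ij})\sqrt{\Sigma_i\Sigma_j}$. There we recover $\lambda=\lambda_{max}(D^{-1/2}|R|D^{-1/2})$. Both $\lambda$ and $Z_{\boldsymbol\alpha}/Z$ are invariant under invertible changes of variables $x_i\mapsto T_ix_i$.

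## 3 Main results

We begin with general factor graphs. There we build from the local covariances a single global covariance with no larger energy and a controlled loss of entropy. We then turn to scalar networks, where we compare the Bethe minimum with $\det J$ term by term in the Cauchy–Binet expansion.

**Property 1.** *If $\lambda\le1$, there are matrices $Q_i,Q_a\succeq0$ such that every consistent family satisfies*
$$\mathcal E(\Sigma)=\sum_i\operatorname{tr}(Q_i\Sigma_i)+\sum_a\operatorname{tr}(Q_a\Sigma_a).$$
*The off-diagonal blocks of $Q_a$ are those of $R_a$.*

*Proof:* Krein's extension theorem concerns a subspace that contains an interior point of a convex cone. It states that a linear functional on the subspace which is non-negative on the intersection extends to one which is non-negative on the whole cone.

We apply it to the subspace of consistent families and the product of the positive semidefinite cones. The family of identity matrices is an interior point, and $\lambda\le1$ means that $\mathcal E\ge0$ on $\bar{\mathcal L}$. The cone is self-dual, so the extension has the stated form. The last claim holds because consistency does not constrain the off-diagonal blocks of $\Sigma_a$. ∎

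**Property 2.** *If $\lambda<1$, then $\Phi_{\boldsymbol\alpha}$ attains its minimum on $\mathcal L$, and*
$$\log\det D+d\log(1-\lambda)\le\min\Phi_{\boldsymbol\alpha}\le\log\det D .$$

*Proof:* By (4),
$$\Phi_{\boldsymbol\alpha}(\Sigma)\ge\sum_i\big[(1-\lambda)\operatorname{tr}(D_i\Sigma_i)-\log\det\Sigma_i-d_i\big]-\sum_a\alpha_a^{-1}\log\det C_a .$$
On a sublevel set, the eigenvalues of the $\Sigma_i$ therefore stay away from $0$ and $\infty$, and the $\det C_a$ stay away from $0$. So sublevel sets are compact subsets of $\mathcal L$. The lower bound follows from (3). For the upper bound, take $\Sigma_i=D_i^{-1}$ and $C_a=I$. ∎

This lower bound degenerates as $\lambda\uparrow1$. To remove the dependence on $\lambda$, define for $0<\alpha\le1$
$$\kappa_k(\alpha)=\sup_{0<\mu\le1}\Big\{\Big(\frac1\alpha-1\Big)\log\mu+\frac{k-1}{\alpha}\log\frac{k-\mu}{k-1}\Big\}. \tag{5}$$
The expression in braces is concave in $\mu$. Its maximum is at $\mu=k(1-\alpha)/(k-\alpha)$, understood as a limit when $\alpha=1$. Therefore
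$$\kappa_k(\alpha)=\frac{(1-\alpha)\log(1-\alpha)-(k-\alpha)\log(1-\alpha/k)}{\alpha}=\sum_{n\ge1}\frac{(1-k^{-n})\,\alpha^n}{n(n+1)} .$$
In particular, $0<\kappa_k(\alpha)<\alpha$ and $\kappa_k(1)=(k-1)\log\frac{k}{k-1}$. The last constant also appears in Schrijver's (1998) bound on the number of perfect matchings.

The next lemma splits eigenvectors into their block components, an idea familiar from Hoffman's (1970) bound on the chromatic number.

**Lemma 1.** *Let $C\succ0$ be a block matrix with at most $k$ diagonal blocks, all of them identity matrices. Let $\mu_j$ be its eigenvalues, $0<\alpha\le1$ and $s=e^{-\kappa_k(\alpha)}$. Then*
$$\sum_{j:\,\mu_j<s}\log\frac{s}{\mu_j}\le-\frac1\alpha\log\det C .$$

*Proof:* Let $\mathcal W$ be the span of the eigenvectors with eigenvalues below $s$, and let $n=\dim\mathcal W$. If $n=0$, the claim is $\det C\le1$. Otherwise, let $\mu<1$ be the geometric mean of these $n$ eigenvalues.

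Let $\mathcal U$ be the direct sum of the projections of $\mathcal W$ onto the blocks. Then $\mathcal W\subseteq\mathcal U$ and $u=\dim\mathcal U\le kn$. Both $\mathcal U$ and $\mathcal U^\perp$ have orthonormal bases in which each vector lies in a single block. Hence the compressions of $C$ to these two subspaces have traces equal to their dimensions.

The compression to $\mathcal W$ has trace in $[n\mu,n)$. It follows that $u>n$ and that the compression to $\mathcal U\cap\mathcal W^\perp$ has trace at most $u-n\mu$. Apply Fischer's inequality to the decomposition $\mathcal W\oplus(\mathcal U\cap\mathcal W^\perp)\oplus\mathcal U^\perp$, and the arithmetic–geometric mean inequality to the last two parts. This gives
$$\det C\le\mu^n\Big(1+\frac{n(1-\mu)}{u-n}\Big)^{u-n}\le\mu^n\Big(\frac{k-\mu}{k-1}\Big)^{(k-1)n},$$
where the second step uses that $(1+b/y)^y$ increases in $y>0$ for $b>0$. By (5), we conclude that $\frac1\alpha\log\det C\le n(\log\mu+\kappa_k(\alpha))=-n\log(s/\mu)$. ∎

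**Theorem 1.** *Consider a Gaussian factor graph of total dimension $d$ whose factors contain at most $k$ nodes.*

(1) *If $\lambda<1$, then $Z_{\boldsymbol\alpha}\le(1-\lambda)^{-d/2}Z$ for every $\boldsymbol\alpha>0$.*

(2) *If $\lambda>1$, then $\inf F_{\boldsymbol\alpha}=-\infty$ for every $\boldsymbol\alpha>0$.*

(3) *If $\lambda\le1$ and $\alpha_a\le\alpha\le1$ for all $a$, then*
$$\inf F_{\boldsymbol\alpha}\ge-\log Z-\frac d2\,\kappa_k(\alpha).$$
*For every $k\ge2$ and $0<\alpha\le1$, there is a model for which equality holds with all $\alpha_a=\alpha$.*

(4) *Suppose that $\lambda=1$, $k=2$, the graph is connected, and the off-diagonal block of every $R_a$ is square and invertible. Then, for every $\boldsymbol\alpha>0$, $\inf F_{\boldsymbol\alpha}$ is finite exactly when $\sum_a1/\alpha_a\ge N$.*

*Proof:* Let $\Sigma^*$ be a maximizer in (4). We write $I+\Sigma$ for the family obtained by adding an identity matrix to each member of $\Sigma$.

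*Statement (1):* Combine (2) and Property 2 with $\det J\le\det D$.

*Statement (2):* We have $\mathcal E(I+t\Sigma^*)=\operatorname{tr}D-t(\lambda-1)$. All eigenvalues in this family lie between $1$ and $O(t)$, so the other terms of (1) are $O(\log t)$ as $t\to\infty$.

*Statement (3):* By monotonicity we may take all $\alpha_a=\alpha$. Fix $\Sigma\in\mathcal L$ and change variables so that $\Sigma_i=I$ and $\Sigma_a=C_a$. Put $s=e^{-\kappa_k(\alpha)}<1$. Let $P_a\succeq0$ be obtained from $sC_a^{-1}-I$ by replacing its negative eigenvalues with zero. Define the $d\times d$ covariance matrix
$$V=s\Big(I+\sum_aP_a\Big)^{-1},$$
and denote its principal blocks by $V_i$ and $V_a$.

Clearly $V_i\preceq I$. Moreover, $V\preceq s(I+P_a)^{-1}$. The $a$-block of the latter matrix is $C_a$ with each eigenvalue $\mu_j$ replaced by $\min(s,\mu_j)$, so $V_a\preceq C_a$. The family $(V_i,V_a)$ is consistent, and Property 1 gives
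$$\operatorname{tr}(JV)=\sum_i\operatorname{tr}(Q_iV_i)+\sum_a\operatorname{tr}(Q_aV_a)\le\mathcal E(\Sigma).$$

For $A,B\succeq0$ we have
$$\det(I+A+B)=\det(I+A)\det\big(I+B^{1/2}(I+A)^{-1}B^{1/2}\big)\le\det(I+A)\det(I+B).$$
Using this repeatedly and then Lemma 1, we obtain
$$\log\det V\ge d\log s-\sum_a\log\det(I+P_a)\ge-d\kappa_k(\alpha)+\frac1\alpha\sum_a\log\det C_a .$$
Now (3) yields
$$\log\det J\le\operatorname{tr}(JV)-\log\det V-d\le\Phi_{\boldsymbol\alpha}(\Sigma)+d\kappa_k(\alpha).$$
The difference $\Phi_{\boldsymbol\alpha}(\Sigma)-\log\det J$ is not affected by the change of variables, so the bound follows from (2). Example 1 in Section 4 attains equality.

*Statement (4):* We may assume $D=I$. Passing from $\Sigma$ to $I+\Sigma$ adds independent noise at every node. This increases $\mathcal E$ by $d$, increases each $\det\Sigma_i$, and does not increase any mutual information $-\frac12\log\det C_a$. Thus $\Phi_{\boldsymbol\alpha}(I+\Sigma)\le\Phi_{\boldsymbol\alpha}(\Sigma)+d$. It suffices to consider families in $I+\bar{\mathcal L}$, and for these $\mathcal E\ge d$.

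Let $a=\{i,j\}$. The matrix $Q_a\succeq0$ has an invertible off-diagonal block, so its diagonal blocks are positive definite. Let $B$ be the block at $j$, and let $T$ be the conditional covariance of $x_j$ given $x_i$ under $q_a$. From $\Sigma_a\succeq I$ we get $T\succeq I$. Completing the square in $x_j$ gives $\operatorname{tr}(BT)\le\operatorname{tr}(Q_a\Sigma_a)\le\mathcal E$. Therefore
$$\log\det\Sigma_a-\log\det\Sigma_i=\log\det T=O(1+\log\mathcal E),$$
with a constant independent of $\Sigma$. The same holds with $i$ and $j$ exchanged. Since the graph is connected,
$$\Phi_{\boldsymbol\alpha}=\mathcal E+\Big(\sum_a\frac1{\alpha_a}-N\Big)\log\det\Sigma_1+O(1+\log\mathcal E).$$
As $\log\det\Sigma_1\ge0$, this is bounded from below when the coefficient is non-negative. Along $I+t\Sigma^*$ the energy is constant, and one, hence every, $\log\det\Sigma_i$ tends to infinity. A negative coefficient therefore gives $\Phi_{\boldsymbol\alpha}\to-\infty$. ∎

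For scalar networks, statements (1), (2) and (4) recover the theorem of Cseke and Heskes (2008), and the first two are direct extensions of their argument. The main addition is statement (3). It shows that for parameters at most 1, the free energy of any Gaussian factor graph is bounded if and only if $\lambda\le1$. Its infimum is either $-\infty$ or larger than $-\log Z-\alpha d/2$.

For the rest of this section we consider scalar networks on a fixed simple graph $G$, allowing $J_{ij}=0$ on edges. A cycle is *frustrated* if the product of $-J_{ij}$ over its edges is negative. Let $\nu$ be the largest number of node-disjoint frustrated cycles. Our aim is to replace the dimension in statement (3) by $\nu$.

Let $\Gamma$ be the free group generated by the edges of $G$. Define a graph $\hat G$ on $\{1,\dots,N\}\times\Gamma$ by joining $(i,\gamma)$ to $(j,\gamma e)$ for every edge $e=ij$ with $i<j$. It is a covering graph of $G$. It is also a forest, because a non-backtracking walk spells a non-empty reduced word and so cannot be closed. A symmetric matrix $H$ supported on the diagonal and the edges of $G$ lifts to a bounded operator $\hat H$ on $\ell^2(\hat G)$, by copying each entry to all nodes or edges above it.

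The group $\Gamma$ acts on $\hat G$ by left multiplication. For bounded operators $X$ that commute with this action, put
$$\tau(X)=\sum_i\langle\delta_{(i,1)},X\delta_{(i,1)}\rangle .$$
Writing out the matrix product and substituting $\gamma^{-1}$ for $\gamma$ shows that $\tau(XY)=\tau(YX)$. The power series of the logarithm then gives
$$\frac{\partial}{\partial w}\tau\big(\log(K+wX)\big)=\tau\big((K+wX)^{-1}X\big) \tag{6}$$
for self-adjoint $K,X$ of this kind, whenever $K+wX$ is positive and invertible. For $\hat H\succeq0$ we define
$$\Delta(H)=\lim_{\varepsilon\downarrow0}\exp\tau\big(\log(\hat H+\varepsilon I)\big),$$
where the expression decreases as $\varepsilon$ decreases. This is the determinant of Fuglede and Kadison (1952), which Lyons (2010) used to study tree entropy. It satisfies $\Delta(tH)=t^N\Delta(H)$ for $t>0$.

The next property is known in other forms. Johnson et al. (2009) and Banks et al. (2024) give the value at the fixed point that comes from the covering tree, and Watanabe (2026) shows that there is no other stationary point. We include a short proof.

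**Property 3.** *If $\lambda<1$, then $\min\Phi_B=\log\Delta(J)$.*

*Proof:* For $f\in\ell^2(\hat G)$ put $y_i=\|f(i,\cdot)\|$. The Cauchy–Schwarz inequality gives $\langle f,\hat Jf\rangle\ge y^T(D-|R|)y\ge(1-\lambda)y^TDy$. So $\hat J$ is positive and invertible.

The positive vector $u=(I-D^{-1}|R|)^{-1}\mathbf 1$ satisfies $D^{-1}|R|u<u$ entrywise. Hence $\hat D^{-1}\hat R$ is a strict contraction in the norm $\sup|f(i,\gamma)|/u_i$, and $\hat J$ is injective on bounded functions.

Let $\Sigma$ be a minimizer, $\sigma_{ij}$ the off-diagonal entry of $\Sigma_e$ for $e=ij$, and $n_i$ the degree of $i$. The stationarity conditions read
$$J=\sum_e\Sigma_e^{-1}-\sum_i(n_i-1)\Sigma_i^{-1}. \tag{7}$$
Root a component of $\hat G$ at $o=(l,1)$. Put $f(o)=\Sigma_l$, and let $f$ vanish on the other components. If $z'$ is a child of $z$, and $z,z'$ lie above $i,j$, put $f(z')=f(z)\sigma_{ij}/\Sigma_i$. Then $|f(z')|/\sqrt{\Sigma_j}\le|f(z)|/\sqrt{\Sigma_i}$, so $f$ is bounded. Furthermore,
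$$\Sigma_e^{-1}\big(f(z),f(z')\big)^T=\big(f(z)/\Sigma_i,\,0\big)^T .$$
The root has $n_l$ children, and every other node above $i$ has $n_i-1$. So (7) gives $\hat Jf=\delta_o$. By injectivity, $f$ is the $\ell^2$ solution $\hat J^{-1}\delta_o$. Summing $f(o)$ over $l$, we get $\sum_i\Sigma_i=\tau(\hat J^{-1})$.

Now let $\phi(t)$ be the minimum of $\Phi_B$ for the matrix $J+tI$, $t\ge0$. It is a minimum of affine functions of $t$. By the above, it has the supergradient $\tau((\hat J+tI)^{-1})$ at $t$. This is continuous in $t$, so it equals $\phi'(t)$. By (6), $\phi(t)-\log\Delta(J+tI)$ is constant. As $t\to\infty$, the value of $\lambda$ for $J+tI$ tends to $0$, and Property 2 gives $\phi(t)=N\log t+o(1)$. The same expansion holds for $\log\Delta(J+tI)$, so the constant is zero. ∎

The key step is that the Cauchy–Binet formula holds for $\Delta$ as an inequality.

**Lemma 2.** *Let $v_1,\dots,v_M\in\mathbb R^N$ each be supported on a node or on an edge of $G$. For $S\subseteq\{1,\dots,M\}$, put $H_S=\sum_{\ell\in S}v_\ell v_\ell^T$. Then*
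$$\Delta\Big(\sum_{\ell=1}^Mv_\ell v_\ell^T\Big)\ge\sum_{|S|=N}\Delta(H_S).$$

*Proof:* Fix $\varepsilon>0$ and let $P(w)=\Delta(\varepsilon I+\sum_\ell w_\ell v_\ell v_\ell^T)$ for $w\ge0$. We first show that $P$ is concave in each $w_\ell$ separately.

Suppose that $v=v_\ell$ is supported on $e=ij$ with $i<j$. Define $A:\ell^2(\Gamma)\to\ell^2(\hat G)$ by
$$A\delta_\gamma=v(i)\delta_{(i,\gamma)}+v(j)\delta_{(j,\gamma e)}.$$
If $v$ is supported on the node $i$, omit the second term. The lift of $vv^T$ is $AA^*$. Expanding both sides shows that $\tau(XAA^*)=\langle\delta_1,A^*XA\delta_1\rangle$ for every $X$ that commutes with $\Gamma$.

Let $K\succeq\varepsilon I$ be the lift of the sum of the remaining terms, and put $Y=A^*K^{-1}A\succeq0$. Then $(K+w_\ell AA^*)^{-1}A=K^{-1}A(I+w_\ell Y)^{-1}$. Let $\pi$ be the spectral measure of $Y$ at $\delta_1$, which is a probability measure. By (6),
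$$\frac{\partial\log P}{\partial w_\ell}=\int\frac{y}{1+w_\ell y}\,d\pi(y).$$
Differentiating once more, we find
$$\frac1P\frac{\partial^2P}{\partial w_\ell^2}=\Big(\int\frac{y}{1+w_\ell y}\,d\pi\Big)^2-\int\Big(\frac{y}{1+w_\ell y}\Big)^2d\pi\le0 .$$

For $t>1$, write $1=(1-1/t)\cdot0+(1/t)\cdot t$ and use concavity in one coordinate after another. This gives
$$P(\mathbf 1)\ge\sum_S(1-1/t)^{M-|S|}\,t^{-|S|}P(t\mathbf 1_S).$$
All terms are positive, and we keep only those with $|S|=N$. For these,
$$t^{-N}P(t\mathbf 1_S)=\Delta\big(H_S+(\varepsilon/t)I\big)\ge\Delta(H_S).$$
The claim follows by letting $t\to\infty$ and then $\varepsilon\downarrow0$. ∎

**Theorem 2.** *Consider a scalar network in which the largest number of node-disjoint frustrated cycles is $\nu$.*

(1) *If all $\alpha_{ij}\le1$, then either $\lambda>1$ and $\inf F_{\boldsymbol\alpha}=-\infty$, or $\lambda\le1$ and*
$$\inf F_{\boldsymbol\alpha}\ge-\log Z-\nu\log2 .$$

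(2) *Fix any graph and any signs on its edges. The supremum of $Z_B/Z$ over the models with these signs and $\lambda<1$ is exactly $2^\nu$.*

(3) *If some $\alpha_{ij}>1$, the supremum of $Z_{\boldsymbol\alpha}/Z$ over the same models is infinite.*

*Proof:* *Statement (1):* By Theorem 1 and monotonicity, it remains to treat $\lambda\le1$ with all $\alpha_{ij}=1$. The Perron vectors of $D^{-1}|R|$ on its irreducible components give a vector $u>0$ with $|R|u\le Du$. After replacing $J_{ij}$ by $u_iJ_{ij}u_j$, we may therefore assume that
$$w_i=J_{ii}-\sum_{j\ne i}|J_{ij}|\ge0\quad\text{for all }i.$$
Put $w_{ij}=|J_{ij}|$, and let $\delta_i$ denote the unit vectors of $\mathbb R^N$. Then $J=\sum_\ell v_\ell v_\ell^T$, where $\ell$ runs over the nodes and edges, and
$$v_i=\sqrt{w_i}\,\delta_i,\qquad v_{ij}=\sqrt{w_{ij}}\,\big(\delta_i+\operatorname{sign}(J_{ij})\delta_j\big).$$
The Cauchy–Binet formula gives $\det J=\sum_{|S|=N}\det H_S$.

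We evaluate a non-zero term as in the matrix-tree theorem for signed graphs (Zaslavsky, 1982). The vectors indexed by $S$ form a basis. So each component of the spanning subgraph formed by the edges in $S$ carries as many elements of $S$ as it has nodes. It is thus either a tree with exactly one node element, which we call its root, or a graph with exactly one cycle and no node element.

Take out the factors $\sqrt{w_\ell}$ and expand the determinant of a component repeatedly at leaves other than the root. A tree gives $\pm1$. A component with a cycle gives $\pm\big(1-\prod\operatorname{sign}(-J_{ij})\big)$, with the product taken over the cycle. So every cycle of $S$ is frustrated. These cycles are node-disjoint, and their number $c(S)$ is at most $\nu$. Therefore
$$\det H_S=4^{c(S)}\prod_{\ell\in S}w_\ell\le4^\nu\prod_{\ell\in S}w_\ell. \tag{8}$$

Next we bound $\Delta(H_S)$ for the same $S$. Orient each cycle cyclically, and orient every other edge of $S$ towards the root or cycle of its component. Assign to each root its node element and to every other node its outgoing edge. This defines a bijection $i\mapsto\ell(i)$ from the nodes to $S$.

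Given $\Sigma\in\mathcal L$, put $y_i=\Sigma_i$ if $i$ is a root and $y_i=\Sigma_i\det C_{ij}$ if $\ell(i)=ij$. In the second case, $y_i$ is the conditional variance of $x_i$ given $x_j$, so it is at most the variance of $x_i\pm x_j$. Hence the energy of the model $H_S+\varepsilon I$ is at least $\sum_iw_{\ell(i)}y_i$. Dropping the non-negative terms $-\log\det C_e$ for $e\notin S$, we find for this model that
$$\Phi_B(\Sigma)\ge\sum_i\big(w_{\ell(i)}y_i-\log y_i-1\big)\ge\sum_{\ell\in S}\log w_\ell. \tag{9}$$
The matrix $H_S+\varepsilon I$ is strictly diagonally dominant, so Property 3 applies to it. Letting $\varepsilon\downarrow0$ gives $\Delta(H_S)\ge\prod_{\ell\in S}w_\ell$. Together with (8) and Lemma 2, this yields
$$\det J\le4^\nu\sum_{|S|=N}\Delta(H_S)\le4^\nu\Delta(J).$$

Finally, let $\Phi_B$ refer to the model $J$ again. For every $\Sigma\in\mathcal L$ and $\varepsilon>0$, Property 3 applied to $J+\varepsilon I$ gives
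$$\log\Delta(J)\le\log\Delta(J+\varepsilon I)\le\Phi_B(\Sigma)+\varepsilon\sum_i\Sigma_i .$$
Thus $\log\det J-\inf\Phi_B\le\nu\log4$, which by (2) is the claim.

*Statements (2) and (3):* The upper bound in statement (2) is statement (1). The remaining assertions are proved in Examples 2 and 3 below. ∎

Since $\nu\le N/g$, a finite Bethe estimate on a graph of girth $g$ satisfies $Z_B\le2^{N/g}Z\le2^{N/3}Z$, however close $\lambda$ is to $1$. If one node meets all frustrated cycles, then $Z_B\le2Z$ regardless of the size of the network. The case $\nu=0$ recovers the known inequality for attractive models.

## 4 Examples

The following models can be evaluated exactly. They complete the proofs of optimality.

**Example 1.** Put $W_1=(1)$ and
$$W_{k+1}=\begin{pmatrix}W_k&I\\I&-W_k\end{pmatrix}.$$
This is the recursion used by Huang (2019). The matrix $W_k$ is symmetric, has order $N=2^{k-1}$ and satisfies $W_k^2=kI$. Each of its rows has exactly $k$ non-zero entries, all equal to $\pm1$.

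For each row $v_a$ of $W_k/\sqrt k$, take a factor on its support with $R_a=v_av_a^T-I/k$. With scalar variables and $D=I$, we have $J=I$ and $\mathcal E(\Sigma)=\sum_av_a^T\Sigma_av_a$. In particular, $\lambda\le1$. For $0<\mu\le1$, the matrices
$$C_a=\mu\,v_av_a^T+\frac{k-\mu}{k-1}\,(I-v_av_a^T)$$
have unit diagonal. So $\Sigma_a=C_a/\mu$ and $\Sigma_i=1/\mu$ form a consistent family, with $\mathcal E=N$. When all $\alpha_a=\alpha$, the value of (1) is $-N$ times the expression in braces in (5). Taking the supremum over $\mu$ gives equality in statement (3) of Theorem 1. ∎

**Example 2.** On a cycle of length $n$, take $J_{ii}=1+r^2$ and $|J_{i,i+1}|=r<1$. Then $\lambda=2r/(1+r^2)<1$. We have $J=\sum_ib_ib_i^T$ with $b_i=\delta_i+J_{i,i+1}\delta_{i+1}$. Hence $\det J=(1+r^n)^2$ if the cycle is frustrated, and $\det J=(1-r^n)^2$ otherwise.

The choice $\Sigma_i=1/(1-r^2)$, $\sigma_{ij}=-J_{ij}/(1-r^2)$ gives $\mathcal E=n$ and $\Phi_B=0$. The conditional variance argument of (9), applied to the vectors $b_i$, shows that this is the minimum. Thus $Z_B/Z=1+r^n$ on a frustrated cycle. On an unfrustrated cycle $Z_B/Z=1-r^n$, so there is no uniform bound in the opposite direction.

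Now take any signed graph and choose $\nu$ node-disjoint frustrated cycles, of lengths $n_1,\dots,n_\nu$. Use the above parameters and covariances on these cycles. At all other nodes, put $J_{ii}=\Sigma_i=1$. On all other edges, put $\sigma_{ij}=0$ and $|J_{ij}|=\varepsilon$ with the prescribed sign. Then $\Phi_B(\Sigma)=0$, and $\lambda<1$ for small $\varepsilon$. By (2),
$$\liminf_{\varepsilon\downarrow0}Z_B/Z\ge\prod_{c=1}^{\nu}(1+r^{n_c}).$$
The right side tends to $2^\nu$ as $r\uparrow1$. ∎

**Example 3.** Suppose that $\alpha_{12}>1$. Take $D=I$ and $|J_{12}|=r<1$, and let the other edges have weights of size $\varepsilon$, all with the prescribed signs. Then $\lambda<1$ for small $\varepsilon$. Use the exact covariance of the two-node model on the edge $12$, and unit variances and zero covariances elsewhere. This gives $\Phi_{\boldsymbol\alpha}=(2-1/\alpha_{12})\log(1-r^2)$, so
$$\liminf_{\varepsilon\downarrow0}\,(Z_{\boldsymbol\alpha}/Z)^2\ge(1-r^2)^{1/\alpha_{12}-1}.$$
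The right side tends to infinity as $r\uparrow1$. ∎

## 5 Conclusions and future research

For fractional parameters at most 1, the infimum of the Gaussian free energy does not drift below $-\log Z$ without limit as the model approaches the boundary of pairwise normalizability. Its deficit is bounded by an explicit constant up to and including $\lambda=1$, and the infimum then jumps to $-\infty$. For the Bethe free energy of a scalar network, the worst deficit is exactly $\log2$ per node-disjoint frustrated cycle. For general factor graphs it is $\kappa_k(\alpha)/2$ per dimension, which tends to the mean field value $0$ as $\alpha\downarrow0$.

Three questions remain open. We have not decided boundedness at $\lambda=1$ when some parameter exceeds 1, apart from the pairwise models with invertible couplings in statement (4) of Theorem 1. We have not determined the best constant for a given signed graph when the parameters are below 1. Finally, we do not know whether the girth bound extends, in the form $Z_B\le2^{d/g}Z$, to pairwise models with vector variables and $\lambda\le1$.
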